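# The Limits of Strong Negotiated Envy-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-apartment rent division, $n$ roommates choose one of $m$ apartments and divide its rooms and rent. Procaccia, Schiffer and Zhang let the roommates negotiate from envy-free starting prices, and their *strong negotiated envy-freeness* caps the discount that anyone can negotiate. They state that objectives such as maximin can be optimized subject to this notion in polynomial time. We show that this is false unless P = NP. Maximin optimization is NP-hard with two apartments, for their cap and for every cap in a natural range. With their cap and four apartments, it is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$. We then correct the cap so that it equals the discount a player needs, and determine the best polynomial-time ratio for the corrected notion, assuming P ≠ NP. The ratio is $\Theta(m)$ when each player's values sum to the total rent of all apartments. It is exactly $2$ when her values sum to the rent in each apartment and $m$ is unrestricted. One choice of starting prices attains both upper bounds.

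## 1 Introduction

Roommates who share an apartment must decide who gets each room and what each room costs. Under quasi-linear utilities there is always an *envy-free* answer, in which nobody prefers another room at its price (Svensson, 1983). There are usually many such answers. What makes the theory practical is that one can efficiently select among them, for example by maximizing the minimum utility (Gal et al., 2017).

Procaccia, Schiffer and Zhang (2025), henceforth PSZ, extend this approach to a group that is still choosing an apartment. The players begin with envy-free prices in every apartment. They then trade rent across apartments until they agree on which one to take. The outcomes are called *negotiated envy-free*, and PSZ optimize over them with a linear program.

Negotiation can create envy in the chosen apartment, and a player may ask whether her roommate's discount was needed. PSZ therefore define *strong* negotiated envy-freeness, which is meant to limit each discount to the amount required to win that player over. Their Theorem G.4 states that such solutions always exist, and that one can still optimize in polynomial time by adding the cap to the linear program. The existence claim is correct. However, the cap depends on the starting prices, which are themselves variables, and it is not a linear constraint.

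**Example 1.1.** Three players consider two apartments, each with rent 900. Their values are as follows.

| Player | $r_{11}$ | $r_{12}$ | $r_{13}$ | $r_{21}$ | $r_{22}$ | $r_{23}$ |
|---|---|---|---|---|---|---|
| 1 | 380 | 380 | 140 | 380 | 260 | 260 |
| 2 | 140 | 380 | 380 | 260 | 380 | 260 |
| 3 | 410 | 80 | 410 | 300 | 300 | 300 |

Give player $i$ room $i$ in both apartments. Apartment 1 has the higher welfare and must be chosen. Its only envy-free prices are equal, with utilities $(80,80,110)$.

In apartment 2, the envy-free prices $(260,380,260)$ give utilities $(120,0,40)$. From this start, player 1 needs a discount of 20 in apartment 1, which she repays in apartment 2. If player 3 grants it, the final utilities are $(100,80,90)$. By symmetry, $(80,100,90)$ is also attainable.

The midpoint $(90,90,90)$ is not. Players 1 and 2 would each need starting utility at least 100 in apartment 2, but envy-free utilities there are nonnegative and sum to 160.

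The feasible set is therefore not convex. Could a different algorithm, or a different cap, restore efficient optimization? If not, how close to the optimum can we get?

### 1.1 Our Contributions

We first show that optimizing maximin or equitability is NP-hard with two apartments (Theorem 3.1). This holds for every cap that allows the discounts forced by consensus and leaves no player better off than in her favorite apartment at the starting prices. For the cap of PSZ, the problem is also weakly NP-hard with three players and many apartments (Theorem 3.2).

Our main results concern approximation of the maximin objective. We consider both the original cap and a corrected one, because the original formula can understate the discount that a player needs. Assuming P ≠ NP, the best polynomial-time ratios are as follows (Theorems 4.1, 4.3 and 4.4, and Section 5.1).

| | Values sum to the total rent | Values sum to the rent in each apartment |
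|---|---|---|
| Original cap | no ratio $2^{\mathrm{poly}(n)}$, even for $m=4$ | between $2$ and $m$ |
| Corrected cap | $\Theta(m)$ | exactly $2$ |

The lower bound of $2$ is approached as the number of apartments grows.

Both upper bounds for the corrected cap come from one choice of starting prices, computed for each apartment separately. Every outcome that can be negotiated from any start is matched from this one, up to the stated factor, for all players simultaneously. Thus, when values are normalized in each apartment, no efficient search over starting prices has a better worst-case maximin guarantee than fixing them in advance.

### 1.2 Related Work

The closest work is that of PSZ, whose model and definitions we use. Their existence theorems and their algorithm for uncapped negotiated envy-freeness are unaffected by our results. We know of no earlier hardness or approximation result for the strong notion.

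For one apartment, Aragones (1995) and Gal et al. (2017) give polynomial-time algorithms. Maximin optimization remains tractable with budgets (Procaccia et al., 2018) and with bounds on room rents (Gangam et al., 2025).

Our starting prices are the midpoint of two known single-apartment rules. One averages the players' favorite envy-free solutions, as in the average discount method of Haake et al. (2002). The other gives each player her best envy-free utility minus a common constant, and is the minimally manipulable rule of Andersson et al. (2014). We have not seen the guarantee for their midpoint (Lemma 4.2) elsewhere.

Our reduction from Clique uses a counting device familiar from scheduling with precedence constraints (Lenstra and Rinnooy Kan, 1978). Our tight lower bounds rely on the hardness of hypergraph vertex cover (Dinur et al., 2005).

## 2 Model

There are players $[n]$ and apartments $[m]$. Apartment $j$ has rooms $r_{j1},\dots,r_{jn}$ and rent $R_j$, and player $i$ has value $V_i(r_{jk})\ge0$ for room $r_{jk}$. All inputs are rational. An assignment $A$ consists of a bijection $A_j$ from players to rooms in each apartment. A price matrix $P$ gives each room a real price, and the prices in apartment $j$ sum to $R_j$. Utilities are $U_i(A_j,P)=V_i(A_j(i))-P(A_j(i))$.

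The *share* of player $i$ in apartment $j$ is
$$b_{ij}=\frac1n\Big(\sum_k V_i(r_{jk})-R_j\Big).$$
An instance is *normalized* if $\sum_j b_{ij}=0$ for every $i$, which is the standing assumption of PSZ. It is *apartment-normalized* if every $b_{ij}$ is zero, which is the assumption of Gal et al. (2017) applied to each apartment.

**Definition 2.1** (PSZ). A solution $(A,P,j^*)$ is **negotiated envy-free (NEF)** if it satisfies two conditions.

1. *Consensus:* $U_i(A_{j^*},P)\ge U_i(A_j,P)$ for all $i,j$.
2. There is a price matrix $Q$ such that $(A,Q)$ is envy-free within every apartment and $\sum_jP(A_j(i))=\sum_jQ(A_j(i))$ for all $i$.

It is convenient to work with utilities instead of prices. Let $w_j$ be the maximum welfare of apartment $j$, net of rent. Every envy-free assignment maximizes welfare, and all welfare-maximizing assignments give the same envy-free utility vectors (Gal et al., 2017; PSZ, Lemma B.2). Fix such an assignment and put $d_j(i,l)=V_l(A_j(l))-V_i(A_j(l))$. The envy-free utility vectors of apartment $j$ form the polytope
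$$C_j=\Big\{x\in\mathbb R^n:\ \sum_i x_i=w_j,\quad x_l-x_i\le d_j(i,l)\ \ \forall i,l\Big\}.\tag{1}$$

A *start* is an $n\times m$ matrix $q$ whose $j$th column lies in $C_j$ for each $j$. We write $q_i$ for its $i$th row and $\bar q_i$ for the average of that row. Averaging the inequalities in (1) over $l$ gives
$$q_{ij}\ \ge\ \frac1n\Big(w_j-\sum_l d_j(i,l)\Big)=b_{ij}.\tag{2}$$

Summing the consensus inequalities over the players shows that $j^*$ maximizes $w_j$. We label the apartments so that $j^*=1$, and write $u_i=U_i(A_1,P)$. Our algorithms try each maximizer, and in our hard instances the maximizer is unique.

**Definition 2.2.** A **cap** is a function $\kappa:\mathbb R^m\to\mathbb R$ such that
$$\kappa_{\min}(z):=\max(z_1,\bar z)\ \le\ \kappa(z)\ \le\ \max_j z_j=:\kappa_{\max}(z).$$
An NEF solution is **$\kappa$-NEF** if $Q$ can be chosen so that the start $q_{ij}=U_i(A_j,Q)$ satisfies $u_i\le\kappa(q_i)$ for all $i$.

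The cap $\kappa_{\min}$ allows only the discounts that consensus forces. The cap $\kappa_{\max}$ only prevents a player from doing better than in her favorite apartment at the start. Strong negotiated envy-freeness (PSZ, Definition G.3) is exactly $\sigma$-NEF for the *original cap*
$$\sigma(z)=\frac{z_1+\sum_{j:\,z_j>z_1}z_j}{1+|\{j:z_j>z_1\}|}.$$

PSZ motivate this formula by stating that $\sigma(z)-z_1$ is the least discount that brings a player to apartment 1 (their Lemma G.2). This can fail when $m\ge3$. A discount $\Delta$ is repaid in the other apartments, so it suffices if and only if $\sum_{j>1}\max(z_j-z_1-\Delta,0)\le\Delta$. Equivalently, $z_1+\Delta$ must be at least the *corrected cap*
$$\lambda(z)=\max_{S\subseteq[m]:\,1\in S}\ \frac1{|S|}\sum_{j\in S}z_j .$$
For example, $\sigma(0,30,3)=11$, whereas $\lambda(0,30,3)=15$. In general $\kappa_{\min}\le\sigma\le\lambda\le\kappa_{\max}$, and the first three coincide when $m=2$.

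The next lemma describes what can be negotiated from a given start. It does not require normalization.

**Lemma 2.3.** *A vector $u$ is the utility vector of a $\kappa$-NEF solution with start $q$ if and only if*
$$\sum_i u_i=w_1\qquad\text{and}\qquad\bar q_i\le u_i\le\kappa(q_i)\quad\forall i.\tag{3}$$
*In particular, if targets $t_i\le\kappa(q_i)$ satisfy $\sum_i\max(t_i,\bar q_i)\le w_1$, then some such solution has $u\ge t$. Both statements hold for NEF if the upper bounds $\kappa(q_i)$ are dropped.*

The *maximin* objective maximizes $\min_i u_i$, and *equitability* minimizes $\max_i u_i-\min_i u_i$. In a normalized instance, (2) and (3) give $u_i\ge\bar q_i\ge0$. A *$\rho$-approximation* for maximin is a feasible solution whose value is at least $1/\rho$ times the optimum.

Our reductions specify the polytopes $C_j$ directly. A *gadget* is a nonempty set $X\subseteq\mathbb R^n$, defined by a fixed mean $\mu=\frac1n\sum_i x_i$ and rational bounds on differences $x_l-x_i$, with two properties:

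- All coordinates of any $x\in X$ are within $1$ of each other.
- Three designated players, the *anchors*, have equal coordinates in every $x\in X$. We denote their common coordinate by $x_0$.

**Lemma 2.4.** *The following apartments can be constructed in polynomial time, with positive values and rent.*

*(a) Given $w$ and a matrix $d$ with zero diagonal for which (1) is nonempty, an apartment with that polytope and with shares $\frac1n(w-\sum_l d(i,l))$.*

*(b) Given a gadget $X$ with mean $\mu$, a vector $g$, a scalar $s$, and numbers $b_i\le g_i+s\mu-|s|$, an apartment with polytope $g+sX$ and shares $b_i$.*

For $n\geq3$, taking $s=0$ gives a *rigid* apartment, with polytope $\{g\}$ and any desired shares $b\le g$. Both lemmas are proved in Appendix A.

## 3 Exact Optimization

Our first result applies to all caps at once.

**Theorem 3.1.** *Consider apartment-normalized instances with two apartments, whose values and rents are integers bounded by a polynomial in $n$. It is NP-hard to distinguish between the following cases.*

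- *Some $\kappa_{\min}$-NEF solution gives all players equal utility.*
- *No $\kappa_{\max}$-NEF solution gives all players equal utility.*

*Hence, for every cap $\kappa$, optimizing maximin or equitability over $\kappa$-NEF solutions is NP-hard.*

*Proof sketch.* Under any cap, a player can reach a target utility only if she starts with at least that utility in some apartment. Given a graph, we create a player for each edge. Apartment 2 can bring all but $\binom k2$ of these players to the target. Apartment 1 can bring the remaining ones to the target only if they form a $k$-clique. The full proof is in Appendix B.1. ∎

Real groups of roommates are small, but they may consider many apartments. This case is hard as well.

**Theorem 3.2.** *Let $\kappa\in\{\sigma,\lambda\}$. For apartment-normalized instances with three players and numbers written in binary, it is NP-hard to decide whether some $\kappa$-NEF solution gives all players equal utility.*

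The proof, by reduction from Partition, is in Appendix B.2.

For these two caps, hardness requires $n$ or $m$ to grow. Otherwise we can enumerate a set $S_i\ni1$ for each player and solve a linear program in $(u,q)$, with $\kappa(q_i)$ in (3) replaced by the average of $q_i$ over $S_i$. For $\sigma$ we also require $q_{ij}\ge q_{i1}$ on $S_i$ and $q_{ij}\le q_{i1}$ outside it. This is valid because including a tied apartment cannot raise the average.

## 4 Approximate Optimization

By Theorem 3.1, it is NP-hard to tell whether the optimal equitability is zero, so that objective has no multiplicative approximation unless P = NP. We turn to maximin.

### 4.1 The Original Cap

**Theorem 4.1.** *For every constant $c\geq1$, it is NP-hard to approximate maximin over strong negotiated envy-free solutions within a factor of $2^{n^c}$, even for normalized instances with four apartments.*

*Proof sketch.* The original cap is discontinuous. It is about $1/3$ at $(-1,-1,-1+\eta,3)$ and about $0$ at $(-1,-1+\eta,-1+\eta,3)$. We place the gadgets from Theorem 3.1 in the two middle apartments, scaled by a tiny $\eta$. Every edge player can then have a tie if the graph has a clique, and otherwise some edge player strictly prefers all three other apartments. The full proof is in Appendix C.1. ∎

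### 4.2 Universal Starting Prices

The corrected cap is monotone, so it suffices to find a start that is good for all players at once. Let $\delta_j(i,l)=\max_{x\in C_j}(x_l-x_i)$, which is the shortest-path distance from $i$ to $l$ under the lengths $d_j$. Define
$$q^\circ_{ij}=\frac{w_j}{n}+\frac1{2n}\sum_l\big(\delta_j(l,i)-\delta_j(i,l)\big).$$

**Lemma 4.2.** *The matrix $q^\circ$ is a start, and every start $q$ satisfies $q^\circ_{ij}\ge\frac12(q_{ij}+b_{ij})$ for all $i,j$.*

In particular, an apartment with zero shares has an envy-free solution that gives every player at least half of her best envy-free utility.

**Theorem 4.3.** *Let $\rho=m+1$ for normalized instances and $\rho=2$ for apartment-normalized instances. For every $\lambda$-NEF solution with utilities $u$, there is a $\lambda$-NEF solution with start $q^\circ$ and utilities at least $u/\rho$. The same holds for uncapped NEF, with $\rho=2$, in all normalized instances.*

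Lemma 4.2 and Theorem 4.3 are proved in Appendix C.2. Once the start is fixed at $q^\circ$, the constraints (3) are linear in $u$. A linear program therefore gives a $\rho$-approximation for maximin, and more generally for the minimum of polynomially many linear functions with nonnegative coefficients.

### 4.3 Matching Lower Bounds

**Theorem 4.4.** *Let $\kappa\in\{\sigma,\lambda\}$, and consider maximin over $\kappa$-NEF solutions.*

*(a) For every $\gamma\in(0,1)$ there is an $m$ such that approximation within $2-\gamma$ is NP-hard on apartment-normalized instances with $m$ apartments.*

*(b) There is an absolute constant $c>0$ such that, for every sufficiently large fixed $m$, approximation within $cm$ is NP-hard on normalized instances with $m$ apartments.*

*Proof sketch.* We reduce from hypergraph vertex cover. We use many apartments in which utilities have mean $1$ and differ by at most $1$. Each of them can raise a small set of vertices to utility nearly $2$, but must leave a positive fraction of the vertices at or below roughly $1$.

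For every hyperedge, and every way of assigning equal-sized groups of apartments to its vertices, we add a player who inherits the utilities of those vertices in those apartments. A small vertex cover gives all these players a cap near $2$. If every vertex cover is large, one of them has utility at most roughly $1$ everywhere. For part (b), we add rigid apartments and shift all utilities down by almost this lower level. The full proof is in Appendix C.3. ∎

## 5 Discussion

### 5.1 Limitations

Our lower bounds concern optimization. Finding some strong negotiated envy-free solution is easy, since Lemma 2.3 with $t_i=\bar q_i$ produces one from any start. The approximation lower bounds use many players, and we have not optimized the constant in Theorem 4.4(b).

We have not determined the best ratio for the original cap on apartment-normalized instances. Theorem 4.4(a) gives a lower bound of $2$. For an upper bound, note that $q\ge0$ in these instances, so $\sigma(q_i)\le m\bar q_i$. Choosing a start that maximizes $\min_i\bar q_i$ therefore gives an $m$-approximation.

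### 5.2 Extensions

PSZ suggest showing users envy-free prices in each apartment and letting them negotiate on their own. Theorem 4.3 says which prices to show. In a normalized instance, any uncapped outcome from any other start can be matched from $q^\circ$ within a factor of $2$ for every player.

No fixed start guarantees a smaller factor. Take one apartment with rent $n\ge2$, in which each player values a different room at $n$ and the other rooms at $0$. The average utility is $n-1$, but each player receives $2(n-1)$ in some envy-free solution.

With two apartments the original and corrected caps agree, so Theorem 4.3 applies to strong negotiated envy-freeness as published. The optimal ratio for this case remains open.

## A Proofs of Lemmas from Section 2

### A.1 Proof of Lemma 2.3

Suppose $u$ comes from a $\kappa$-NEF solution with start $q$. The equality and the upper bounds in (3) hold by definition. Player $i$ has the same total utility for her $m$ rooms under $P$ and under $Q$. By consensus, $u_i$ is the largest of her $m$ utilities under $P$, so $u_i\ge\bar q_i$.

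Conversely, suppose (3) holds, and let
$$\Delta=\sum_i(u_i-\bar q_i)=\frac1m\sum_j(w_1-w_j).$$
If $\Delta=0$, then all $w_j$ are equal and $u_i=\bar q_i$ for all $i$, and we set $u_{ij}=u_i$. Otherwise, set
$$u_{ij}=u_i-\frac{(u_i-\bar q_i)(w_1-w_j)}{\Delta}.$$
In both cases $u_{i1}=u_i\ge u_{ij}$, $\sum_i u_{ij}=w_j$, and $\sum_j u_{ij}=\sum_j q_{ij}$. The prices $P(A_j(i))=V_i(A_j(i))-u_{ij}$ and $Q(A_j(i))=V_i(A_j(i))-q_{ij}$ therefore satisfy Definitions 2.1 and 2.2.

For the second statement, the intervals $[\max(t_i,\bar q_i),\kappa(q_i)]$ are nonempty. Their lower ends sum to at most $w_1$, and their upper ends sum to at least $\sum_i q_{i1}=w_1$. We can thus choose one point from each interval so that the points sum to $w_1$. The same arguments apply without upper bounds. ∎

### A.2 Proof of Lemma 2.4

(a) Give player $i$ value $H-d(i,l)$ for room $l$, and let the rent be $nH-w$, where $H$ is the least integer making all these numbers positive. For any point $x$ of the polytope and any permutation $\pi$,
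$$\sum_i d(i,\pi(i))\ge\sum_i(x_{\pi(i)}-x_i)=0.$$
Hence the identity assignment maximizes welfare, and its welfare is $w$. Its matrix in (1) is $d$, and the shares are given by (2).

(b) The set $K=g+sX$ is defined by bounds on differences and by the coordinate sum $w=\sum_i g_i+sn\mu$. Let $\delta(i,l)=\max_{x\in K}(x_l-x_i)$, computed by shortest paths. Then $K$ is the polytope (1) with matrix $\delta$. Since $\delta(i,l)\le g_l-g_i+|s|$,
$$\frac1n\Big(w-\sum_l\delta(i,l)\Big)\ \ge\ g_i+s\mu-|s|\ \ge\ b_i.$$
By part (a), it suffices to find one off-diagonal entry in each row of $\delta$ such that raising these entries arbitrarily leaves the polytope unchanged.

Number the anchors $1,2,3$. Their differences are constant on $K$. Raise the entries $(2,1)$, $(3,2)$, and $(i,3)$ for $i\notin\{2,3\}$. The untouched entries $(1,2),(2,3),(3,1)$ sum to zero, so they still fix all differences between anchors. For $i\notin\{2,3\}$ we have $\delta(i,3)=\delta(i,2)+\delta(2,3)$, so the original constraint $(i,3)$ follows from two untouched ones. ∎

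## B Proofs of Results from Section 3

Clique and Partition are NP-complete (Karp, 1972).

### B.1 Proof of Theorem 3.1

Let $G=(W,E)$ and $k\ge3$ be an instance of Clique, and put $\ell=\binom k2$. By adding isolated edges, we may assume that $|E|\ge k+\ell$. The $n$ players are the vertices, the edges, and three anchors. Define two gadgets:
$$X:\quad x_0\le x_i\le x_0+1\ \ \forall i,\qquad x_e\le x_v\ \ \forall e\in E,\ v\in e,\qquad\sum_i x_i=k+\ell;$$
$$Y:\quad y_0\le y_i\le y_0+1\ \ \forall i,\qquad\sum_i y_i=|E|-\ell.$$
Each contains a constant vector and has mean in $[0,1]$.

**Lemma B.1.** *If $G$ has a $k$-clique, there are 0/1 vectors $x\in X$ and $y\in Y$ such that $x_e+y_e=1$ for all $e\in E$ and $y_i=0$ for all $i\notin E$. Otherwise, for all $x\in X$ and $y\in Y$, some edge $e$ has $x_e<1$ and $y_e<1-\frac1{2n}$.*

*Proof.* Given a clique, let $x$ indicate its vertices and edges, and let $y$ indicate the remaining edges.

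Suppose there is no $k$-clique, and let $F=\{e:x_e\ge1\}$. If $F$ is nonempty, then $x_0\ge0$, so all coordinates of $x$ are nonnegative. Every endpoint of an edge in $F$ has coordinate at least $1$, so $F$ has at most $k+\ell-|F|$ endpoints. If $|F|\ge\ell$, these edges would form a $k$-clique. Hence $|F|\le\ell-1$.

Let $F'=\{e:y_e\ge1-\frac1{2n}\}$. If $F'$ is nonempty, all coordinates of $y$ are at least $-\frac1{2n}$, so $|E|-\ell\ge|F'|-\frac12$. Hence $|F'|\le|E|-\ell$, and some edge lies outside $F\cup F'$. ∎

Let $g_e=-1$ for every edge, let $g_i=|E|-k-\ell$ for one anchor, and let $g_i=0$ for all other players. Put $T=4n$, and let $\mathbf 1$ be the all-ones vector. By Lemma 2.4(b), there are apartments with zero shares and
$$C_1=T\mathbf 1+g+X,\qquad C_2=(T+1-2n)\mathbf 1+2nY.$$
Indeed, the bounds on the shares in that lemma are at least $T-2$ and $T+1-4n$, which are both positive. All difference bounds and coordinate sums are integers, so the resulting values and rents are polynomially bounded integers. We have $w_1=nT$, and $w_2<nT$ because $|E|-\ell\le n-1$. Equal utilities therefore means $u=T\mathbf 1$.

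Suppose $G$ has a $k$-clique, and take the start given by Lemma B.1. An edge with $y_e=1$ has $q_e=(T-1,T+1)$. Every other player has $T\le q_{i1}\le T+n$ and $q_{i2}=T+1-2n$. In both cases $\bar q_i\le T\le\kappa_{\min}(q_i)$. By Lemma 2.3, a $\kappa_{\min}$-NEF solution has $u=T\mathbf 1$.

Suppose $G$ has no $k$-clique. By Lemma B.1, every start has an edge player with $q_{e1}<T$ and $q_{e2}<T$. Her utility is below $T$ in any $\kappa_{\max}$-NEF solution with that start.

Finally, the utilities always sum to $nT$. An optimal solution for either objective thus has equal utilities whenever this is feasible. ∎

### B.2 Proof of Theorem 3.2

Let $s_2,\dots,s_m$ be positive integers with sum $2a$. Apartment 1 is rigid, with utilities $(5a,5a,8a)$ and zero shares. For $j\ge2$, apply Lemma 2.4(a) with
$$w_j=8a+2s_j,\qquad d_j=\begin{pmatrix}0&6a+3s_j&2a-s_j\\ 6a+3s_j&0&2a-s_j\\ 4a+s_j&4a+s_j&0\end{pmatrix}.$$
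The polytope contains $(6a+s_j,s_j,2a)$ and $(s_j,6a+s_j,2a)$. Each row of $d_j$ sums to $w_j$, so all shares are zero. Since $w_j\le12a<18a=w_1$, equal utilities means that everyone receives $6a$.

Suppose the indices split into sets $J_1,J_2$ whose numbers each sum to $a$. Use the first point above for $j\in J_1$ and the second for $j\in J_2$. Player $i\in\{1,2\}$ strictly prefers exactly the apartments in $J_i$ to apartment 1, so
$$\bar q_i\le\sigma(q_i)=\frac{5a+6a|J_i|+a}{|J_i|+1}=6a.$$
Player 3 has $\bar q_3\le5a$ and $\sigma(q_3)=8a$. By Lemma 2.3, equal utilities are attainable under $\sigma$, and hence under $\lambda$.

Conversely, suppose equal utilities are attainable from a start $q$ under either cap. For $i\in\{1,2\}$, let $J_i=\{j\ge2:q_{ij}>6a\}$. These two sets are disjoint, since $q_{3j}\ge0$ and $w_j\le12a$.

The constraints of $C_j$ give $q_{3j}\ge q_{1j}-4a-s_j$ and $q_{2j}\ge q_{3j}-2a+s_j\ge q_{1j}-6a$. Substituting into the coordinate sum yields $q_{1j}\le6a+s_j$. By symmetry, $q_{2j}\le6a+s_j$. Since $\lambda(q_i)\ge6a$ and $q_{i1}=5a$,
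$$a\le\sum_{j\in J_i}(q_{ij}-6a)\le\sum_{j\in J_i}s_j\qquad(i=1,2).$$
Thus $J_1,J_2$ solve the Partition instance. ∎

## C Proofs of Results from Section 4

### C.1 Proof of Theorem 4.1

Use the players and gadgets of Appendix B.1, and let $0<\eta\le\frac12$. Construct four apartments with the following utilities, where $x$ ranges over $X$ and $y$ over $Y$.

| | Apartment 1 | Apartment 2 | Apartment 3 | Apartment 4 |
|---|---|---|---|---|
| $i\in E$ | $-1$ | $-1+\eta(1-x_i)$ | $-1+\eta(1-y_i)$ | $3+2\eta$ |
| $i\notin E$ | $3n$ | $-n+\eta(1-x_i)$ | $-n+\eta(1-y_i)$ | $-n+2\eta$ |

In the rigid apartments 1 and 4, let the shares equal the utilities. In apartments 2 and 3, let the shares be $-1-\eta$ for edge players and $-n-\eta$ for the others. Lemma 2.4(b), with $s=-\eta$, permits this because the gadgets have mean at most $1$. Each player's shares sum to zero, so the instance is normalized.

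At least three players are not edges, so $w_1\ge8n$, while $w_j\le4n$ for $j>1$. All coordinates in both gadgets are at least $-1$. Every start therefore satisfies
$$\bar q_i=\frac{\eta(4-x_i-y_i)}4\le2\eta\qquad\forall i.$$

If $G$ has a $k$-clique, take $x$ and $y$ from Lemma B.1. Each edge player has utility $-1$ in one of apartments 2 and 3, and $-1+\eta$ in the other. Thus $\sigma(q_e)=\frac13+\eta$. Every other player has $\sigma(q_i)\ge3n$. Since $\sum_i\max(\frac13,\bar q_i)\le n\le w_1$, Lemma 2.3 gives a solution of value at least $\frac13$.

If $G$ has no $k$-clique, every start has an edge player with $x_e,y_e<1$. She strictly prefers all three other apartments to apartment 1, so $u_e\le\sigma(q_e)=\bar q_e\le2\eta$.

We may assume that $c$ is an integer. Taking $\eta=2^{-n^c}/7$, which has polynomially many bits, makes the ratio between the two cases larger than $2^{n^c}$. ∎

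### C.2 Proofs of Lemma 4.2 and Theorem 4.3

*Proof of Lemma 4.2.* Fix $j$, and write $\delta=\delta_j$. By its definition, $\delta$ satisfies the triangle inequality and $\delta\le d_j$. For all $i,i',l$, it follows that
$$\delta(l,i')-\delta(l,i)\le d_j(i,i')\qquad\text{and}\qquad\delta(i,l)-\delta(i',l)\le d_j(i,i').$$
Averaging these $2n$ inequalities gives $q^\circ_{i'j}-q^\circ_{ij}\le d_j(i,i')$. Also $\sum_i q^\circ_{ij}=w_j$, because the distance terms cancel. Hence $q^\circ$ is a start.

For any start $q$,
$$q_{ij}=\frac{w_j}n+\frac1n\sum_l(q_{ij}-q_{lj})\le\frac{w_j}n+\frac1n\sum_l\delta(l,i).$$
By (2) and $\delta\le d_j$,
$$b_{ij}\le\frac{w_j}n-\frac1n\sum_l\delta(i,l).$$
Adding the two bounds gives $q_{ij}+b_{ij}\le2q^\circ_{ij}$. ∎

*Proof of Theorem 4.3.* Let $u$ be attained from a start $q$. We apply Lemma 2.3 to the start $q^\circ$ with targets $t_i=u_i/\rho$.

Averaging Lemma 4.2 over the apartments gives $\bar q^\circ_i\ge\bar q_i/2$. Since $u_i\ge\bar q_i\ge0$ and $\rho\ge2$,
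$$\max(t_i,\bar q^\circ_i)\le\bar q^\circ_i+\frac{u_i-\bar q_i}2.$$
Let $\bar w$ be the average of the $w_j$. The right-hand sides sum to $\bar w+(w_1-\bar w)/2\le w_1$. This proves the claim for uncapped NEF.

It remains to show that $t_i\le\lambda(q^\circ_i)$. The function $\lambda$ is a maximum of linear functions with nonnegative coefficients, so it is monotone and subadditive. Writing $b_i=(b_{i1},\dots,b_{im})$, Lemma 4.2 gives
$$u_i\le\lambda(q_i)\le\lambda(2q^\circ_i-b_i)\le\lambda(q^\circ_i)+\lambda(q^\circ_i-b_i).$$
In an apartment-normalized instance, the last term equals $\lambda(q^\circ_i)$. In a normalized instance, the vector $q^\circ_i-b_i$ is nonnegative by (2), and its coordinates sum to $m\bar q^\circ_i$. The last term is then at most $m\bar q^\circ_i\le m\lambda(q^\circ_i)$. In both cases $u_i\le\rho\,\lambda(q^\circ_i)$. ∎

### C.3 Proof of Theorem 4.4

We use the following result. It follows from Lemmas 4.2 and 4.3 in the arXiv version of the cited paper, with weights removed by duplicating vertices as noted there.

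**Theorem C.1** (Dinur et al., 2005). *For every sufficiently small $\varepsilon>0$ there is a $k$ such that, given a $k$-uniform hypergraph $(W,E)$, it is NP-hard to distinguish between the following cases.*

- *(Yes) Some set of at most $\varepsilon|W|$ vertices meets every hyperedge.*
- *(No) Every set of at least $\varepsilon|W|$ vertices contains a hyperedge.*

Both cases only become broader as $\varepsilon$ grows, so the statement holds for all $\varepsilon<\frac12$.

**Construction.** Fix an integer $r\ge12$. Let $\varepsilon=1/r$ and $\theta=1+3\varepsilon$, and take $k$ from Theorem C.1. Put $M=kr^2$ and $J=\{2,\dots,M+1\}$.

A *probe* is a hyperedge $e$ together with pairwise disjoint sets $J_v\subseteq J$ of size $r$, one for each $v\in e$. The players are all the probes, three anchors, and $rN$ copies of each vertex, where $N$ is the total number of probes and anchors. There are at most $|E|(k+1)^M$ probes, so the construction has polynomial size. Probes and anchors make up at most an $\varepsilon$ fraction of the $n$ players.

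There are three kinds of apartments, all constructed by Lemma 2.4(b).

1. Apartment 1 is rigid, with utility $\theta$ for probes and $4$ for everyone else. Its shares are zero.

2. For $j\in J$, the polytope $C_j$ is the gadget with mean $1$ and the following constraints.
   - Every player satisfies $x_0\le x_i\le x_0+1$.
   - All copies of a vertex $v$ have a common coordinate $x_v$.
   - A probe has coordinate $x_v$ if $j$ lies in her set $J_v$, and coordinate $x_0$ if $j$ lies in none of her sets.

   This set contains $\mathbf 1$. The shares are zero, as the lemma permits for $g=0$ and $s=\mu=1$.

3. There are $p\ge0$ further rigid apartments, in which every player has utility $\theta$ and share $\theta$.

Thus $m=M+1+p$. We have $w_1\ge4(1-\varepsilon)n>3n$, while every other apartment has welfare at most $\theta n<3n$.

**The Yes case.** Let $U$ be a vertex cover with $|U|\le\varepsilon|W|$. In apartment $j\in J$, call a player *high* if her coordinate is constrained to equal $x_v$ for some $v\in U$. The fraction $\beta_j$ of high players is at most $2\varepsilon$. Give them utility $2-\beta_j$, and give everyone else $1-\beta_j$. This is a point of $C_j$.

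Since $U$ meets every hyperedge, each probe is high in some number $h\ge r$ of apartments. Her utility there is at least $2-2\varepsilon>\theta$, and elsewhere it is at most $\theta$. Hence
$$\kappa(q_i)\ge\sigma(q_i)\ge\frac{\theta+h(2-2\varepsilon)}{h+1}\ge2-2\varepsilon-\frac1{r+1}\ge2-3\varepsilon.$$
Every other player has $\kappa(q_i)\ge4$. All players have $\bar q_i\le(4+2(m-1))/m\le3$, so
$$\sum_i\max(2-3\varepsilon,\bar q_i)\le3n\le w_1.$$
By Lemma 2.3, the maximin value is at least $2-3\varepsilon$.

**The No case.** Fix any start $q$. Call player $i$ *low* in apartment $j$ if $q_{ij}\le\theta$, and call a vertex low if its copies are. In each $j\in J$ the anchors have the smallest utility, which is at most $1$, so they are low.

Let $f$ be the fraction of low players in an apartment $j\in J$. If $f<1$, some utility exceeds $\theta$, so all utilities exceed $\theta-1$. Since the mean is $1$,
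$$1\ge(1-f)\theta+f(\theta-1)=\theta-f.$$
Thus $f\ge3\varepsilon$ in every case. After removing the probes and anchors, at least $2\varepsilon n$ low players remain, so at least $2\varepsilon|W|$ vertices are low in apartment $j$.

Let $L$ be the set of vertices that are low in at least $\varepsilon M=kr$ apartments of $J$. Counting low vertex–apartment pairs gives
$$2\varepsilon|W|M\le|L|M+\varepsilon|W|M,$$
so $|L|\ge\varepsilon|W|$. Hence $L$ contains a hyperedge $e$.

Each of the $k$ vertices of $e$ is low in at least $kr$ apartments. We can therefore greedily choose disjoint sets $J_v$ of size $r$ such that $v$ is low throughout $J_v$. The corresponding probe is low in every apartment of $J$, and she has utility $\theta$ in all other apartments. Her cap is at most $\theta$. As the start was arbitrary, the maximin value is at most $\theta$.

**Part (a).** Take $p=0$. The instance is apartment-normalized, and $m=M+1$ depends only on $r$. The ratio between the two cases is $(2-3\varepsilon)/(1+3\varepsilon)$, which exceeds $2-\gamma$ for large $r$.

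**Part (b).** Take $r=12$, so that $M$ is an absolute constant, $\theta=\frac54$, and $2-3\varepsilon=\frac74$. Given $m\ge M+1$, let $p=m-M-1$. Each player's shares sum to $p\theta$.

Put $\tau=p\theta/m$, and raise the rent of every apartment by $n\tau$. This lowers all shares and all envy-free utilities by $\tau$, so the instance becomes normalized. Both $\sigma$ and $\lambda$ commute with this shift, so by (3) the maximin value also falls by $\tau$. It is now at least $\frac74-\tau\ge\frac12$ in the Yes case, and at most
$$\theta-\tau=\frac{5(M+1)}{4m}$$
in the No case. The ratio is at least $2m/(5(M+1))$, which proves part (b) with $c=1/(3(M+1))$. ∎
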